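# A HYBRID MAXIMUM PRINCIPLE FOR FINITELY MANY, POSSIBLY TANGENTIAL, CROSSINGS: THE MISSING TERM IN THE JUMP OF THE COSTATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems whose dynamics changes from one region of the state space to another. The hybrid maximum principle of Bayen, Bouali and Bourdin assumes that the optimal trajectory crosses the interfaces transversally, and concludes that the costate jumps in the normal direction. We show that this conclusion can fail without the assumption, and that the failure persists under perturbation within a class of mechanical problems. We then find the correct law: the jump is normal to the *gate*, the part of the interface where each adjacent dynamics has a velocity that does not point backward.

We prove this for compact control sets and for local solutions that have finitely many crossings, start and end inside regions, and meet only $\mathrm C^2$ interfaces between two regions. The order of contact is arbitrary, and between crossings the trajectory may touch or follow the interfaces. The one further hypothesis is a Mangasarian–Fromovitz condition on the gate, which cannot be dropped. The costate is integrable but may be unbounded.

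**Key words.** Optimal control, heterogeneous dynamics, hybrid maximum principle, tangential crossing, state constraints.

**MSC codes.** 34A38, 49K15.

## 1. Introduction

### 1.1. General context

In a control system with *spatially heterogeneous dynamics*, the state space is divided into regions and the state obeys the differential equation of the region in which it lies. The extension of the Pontryagin Maximum Principle (PMP) [15] to such systems is called the Hybrid Maximum Principle (HMP). Its characteristic statement is a refraction law. When the optimal trajectory $x^*$ crosses an interface $\{F=0\}$ at a time $\tau$, the Hamiltonian is continuous and the costate satisfies

$$p^+(\tau)-p^-(\tau)=\sigma\nabla F(x^*(\tau))\quad\text{for some }\sigma\in\mathbb R.\tag{1.1}$$

This law is stated in [5, 6, 12] under *transverse conditions*, which require a nonzero normal velocity on both sides of each crossing. These conditions bear on the unknown optimal control, so in general they cannot be checked in advance. One would like to know what holds without them.

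The neighboring theories do not settle this question. The principles of [9, 10, 17] need no transversality, but they do not confine each arc to one side of the switching set. If the regions are imposed as state constraints, every crossing is an endpoint on the boundary of a constraint, and the PMP has trivial multipliers. Nondegenerate versions such as [1] require a velocity transverse to the boundary at that point. When only the running cost is discontinuous, necessary conditions without transversality were obtained by Aseev [3] and, under a boundedness hypothesis on a regularization, by Bayen, Boumaza and Rapaport [7].

### 1.2. The reduction of Bayen, Bouali and Bourdin

Dmitruk and Kaganovich [10] stack the arcs of a hybrid trajectory on a common interval and apply the classical PMP. It was observed in [6] that this does not preserve local optimality for spatially heterogeneous dynamics, because a perturbed arc may leave its region. The remedy of [6] is to freeze the control near the crossing times, where the transverse conditions then keep each arc on the correct side.

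At a tangential crossing, freezing is not enough. An arbitrarily small displacement of the crossing point may push an arc through the interface.

### 1.3. Framework and contributions of the present work

Consider a crossing from $\{F<0\}$, with dynamics $f^-$, to $\{F>0\}$, with dynamics $f^+$. It can only occur in the set

$$\mathcal G:=\{F=0,\ a^-\ge0,\ a^+\ge0\},\qquad a^\pm(x):=\max_{\omega\in\mathrm U}\langle\nabla F(x),f^\pm(x,\omega)\rangle .$$

We call this set the *gate*. It is a two-sided version of the usable part of a target in the sense of Isaacs [13]. Our main result (Theorem 3.1) says that the costate jump is normal to the gate. If $a^\pm$ are differentiable and the trajectory meets the interfaces only at crossing times, it reads

$$p^+(\tau)-p^-(\tau)=\sigma\nabla F-\lambda^-\nabla a^--\lambda^+\nabla a^+,\qquad\lambda^\pm\ge0,\quad\lambda^\pm a^\pm=0,\tag{1.2}$$

where all functions are evaluated at $x^*(\tau)$. The Hamiltonian remains constant. To our knowledge, the law (1.2) is new.

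The theorem assumes a compact control set, finitely many crossings, endpoints inside regions, contact with $\mathrm C^2$ two-region interfaces only, and a Mangasarian–Fromovitz condition on the gate. It assumes nothing on the optimal control or on the order of contact. Each arc may also lie on the boundary of its region during an arbitrary closed set of times. We complement it as follows.

- The new term is needed. For a docking problem, and for all nearby problems of the same mechanical form, a global solution exists but no admissible trajectory satisfies the usual HMP (Proposition 3.4).
- Bounded costates are not enough, even for a planar navigation problem (Section 3.4.2).
- For normal multipliers, convex endpoint constraints and differentiable active functions $a^\pm$, the conditions imply first-order stationarity among trajectories with the same sequence of regions (Proposition 3.2).
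- The condition on the gate cannot be dropped (Section 3.4.3). For two regions, smooth data and a control set made of countably many smooth manifolds, it holds everywhere after adding almost any constant normal drift (Proposition 3.3).

The proof replaces transversality by a comparison. We move the crossing point only in directions that point strictly into the gate, and we insert a short transversal arc on each side where one exists. Near the crossing, the perturbed trajectory then stays at least as deep in its region as the optimal one, however flat the contact is. This gives a family of classical problems. Their multipliers may concentrate at the crossing times, and one estimate, (B.4), shows that any concentration is again normal to the gate.

We borrow the stacking of arcs from [10], the freezing of the control from [6], and the control of the speed of time from [11]. The decomposition of the costate in Theorem 3.1 is that of Gamkrelidze (see [2, 15]).

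### 1.4. Organization of the paper

Section 2 recalls the classical PMP. Section 3 contains the reduction, the main result and three counterexamples. The longer proofs are in Appendices A, B and C.

## 2. Preliminaries and a classical PMP

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, $\mathrm{AC}$ for absolutely continuous functions, and $\|\cdot\|_{\mathrm C}$ for the uniform norm. The limiting normal cone to a closed set $\mathrm S$ at $z$ is $\mathrm N_{\mathrm S}[z]$. It is closed, it is the usual normal cone when $\mathrm S$ is convex, and it splits over Cartesian products. If $\mathrm S=\{(z,\Psi(z))\mid z\in\mathrm S_0\}$ with $\Psi$ of class $\mathrm C^1$, then (see [16, 6.7 and 6.41])

$$(\nu_1,\nu_2)\in\mathrm N_{\mathrm S}[(z,\Psi(z))]\iff\nu_1+D\Psi(z)^\top\nu_2\in\mathrm N_{\mathrm S_0}[z].\tag{2.1}$$

Consider the classical problem

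$$(\mathrm P)\qquad\begin{array}{ll}\text{minimize}&\Phi(Y(0),Y(1)),\\ \text{subject to}&\dot Y(s)=f(Y(s),W(s)),\quad W(s)\in\mathcal W(s),\quad\text{a.e. }s\in[0,1],\\ &\gamma_k(Y(s))\le0,\quad s\in\Sigma_k,\quad k=1,\dots,N,\\ &(Y(0),Y(1))\in\mathrm S.\end{array}$$

Here $\Phi$, $f$ and $\gamma_k$ are $\mathrm C^1$, the sets $\mathrm S$ and $\Sigma_k\subset[0,1]$ are closed, and $\mathcal W$ has a bounded Borel graph. A *strong local solution* is optimal among the admissible processes whose state is uniformly close to its own.

**Theorem 2.1 (PMP).** *Let $(Y^*,W^*)$ be a strong local solution to* (P), *with no state constraint active at $s=0$ or $s=1$. Then there exist $q^0\ge0$, finite measures $\mu_k\ge0$ carried by $\{s\in\Sigma_k\mid\gamma_k(Y^*(s))=0\}$, and a function $q$, not all zero, such that:*

*(i) $q(s)=q(0)-\int_0^s\nabla_Yf(Y^*,W^*)^\top q\,ds'+\sum_k\int_{[0,s)}\nabla\gamma_k(Y^*)\,d\mu_k$ for all $s\in[0,1]$;*

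*(ii) $(q(0),-q(1))\in q^0\nabla\Phi(Y^*(0),Y^*(1))+\mathrm N_{\mathrm S}[(Y^*(0),Y^*(1))]$;*

*(iii) $W^*(s)$ maximizes $\langle q(s),f(Y^*(s),\cdot)\rangle$ over $\mathcal W(s)$ for a.e. $s$.*

This is [18, Theorem 9.3.1], applied to the upper semicontinuous constraint function $(s,Y)\mapsto\max(\{-1\}\cup\{\gamma_k(Y)\mid s\in\Sigma_k\})$.

## 3. Derivation of a HMP without transverse conditions

Let $(X_j)_{j\in\mathcal J}$ be disjoint open sets, called *regions*, whose closures cover $\mathbb R^n$. Each region has a $\mathrm C^1$ dynamics $h_j:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$. We study

$$(\mathrm{HP})\qquad\begin{array}{ll}\text{minimize}&\phi(x(0),x(T)),\\ \text{subject to}&(x,u)\text{ is a solution to the hybrid control system},\\ &(x(0),x(T))\in\mathrm C,\qquad u(t)\in\mathrm U\quad\text{a.e. }t\in[0,T],\end{array}$$

where $\phi$ is $\mathrm C^1$, the set $\mathrm C\subset\mathbb R^{2n}$ is closed, and $\mathrm U\subset\mathbb R^m$ is nonempty and compact.

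### 3.1. Solutions to the hybrid control system and gates

**Definition 3.1 (Solution).** *A pair $(x,u)\in\mathrm{AC}([0,T],\mathbb R^n)\times\mathrm L^\infty([0,T],\mathbb R^m)$, given with a partition $0=\tau_0<\dots<\tau_N=T$ and indexes $j(k)\ne j(k+1)$, is a solution to the hybrid control system if, with $I_k:=[\tau_{k-1},\tau_k]$, $E_k:=X_{j(k)}$ and $f_k:=h_{j(k)}$:*

*(i) $x(t)\in\overline{E_k}$ for all $t\in I_k$, and $\dot x=f_k(x,u)$ a.e. on $I_k$;*

*(ii) $x(0)\in E_1$ and $x(T)\in E_N$.*

*The times $\tau_1,\dots,\tau_{N-1}$ are the crossing times. The solution is strict if $x(t)\in E_k$ for all $t\in(\tau_{k-1},\tau_k)$ and all $k$.*

The strict solutions are those considered in [6].

**Definition 3.2 (Local solution).** *An admissible pair $(x^*,u^*)$ is a local solution to* (HP) *if it minimizes the cost among the admissible pairs with the same sequence of regions and with $\|x-x^*\|_{\mathrm C}$ small enough. If $(x^*,u^*)$ is strict, only strict competitors need to be considered.*

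From now on, $\tau_k$, $I_k$, $E_k$ and $f_k$ refer to a fixed admissible pair $(x^*,u^*)$. We take $u^*$ Borel with values in $\mathrm U$, and set $\xi_k:=x^*(\tau_k)$. Our first hypothesis concerns the geometry of the regions.

**(H1)** For each $k$ there is $G_k\in\mathrm C^2(\mathbb R^n,\mathbb R)$ such that, in a neighborhood of $x^*(I_k)$, we have $E_k=\{G_k<0\}$ and $\nabla G_k\neq0$ on $\{G_k=0\}$. Moreover $G_{k+1}=-G_k$ near $\xi_k$ for $k<N$.

This holds if $x^*$ meets the boundaries only at points where exactly two regions meet along a $\mathrm C^2$ hypersurface: take truncated signed distances. For $k<N$, set $F_k:=G_k$, so that $F_k(\xi_k)=0$, and

$$\alpha_k^-(x,\omega):=\langle\nabla F_k(x),f_k(x,\omega)\rangle,\qquad\alpha_k^+(x,\omega):=\langle\nabla F_k(x),f_{k+1}(x,\omega)\rangle,\qquad a_k^\pm(x):=\max_{\omega\in\mathrm U}\alpha_k^\pm(x,\omega).$$

The side $\pm$ of the $k$th crossing is *free* if $a_k^\pm(\xi_k)>0$, and *critical* if $a_k^\pm(\xi_k)=0$. For a free side, set $D_k^\pm:=\emptyset$. For a critical side, define the compact convex set

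$$D_k^\pm:=\operatorname{conv}\{\nabla_x\alpha_k^\pm(\xi_k,\omega)\mid\omega\in\mathrm U,\ \alpha_k^\pm(\xi_k,\omega)=0\}.$$

For $t<\tau_k$ (resp. $t>\tau_k$), let $A_k^-(t)$ (resp. $A_k^+(t)$) be the mean value of $\nabla_x\alpha_k^-(x^*,u^*)$ (resp. $\nabla_x\alpha_k^+(x^*,u^*)$) between $t$ and $\tau_k$.

**Lemma 3.1.** *Under* (H1), *every side is free or critical, that is, $\xi_k$ lies in the gate. On a critical side, $\operatorname{dist}(A_k^\pm(t),D_k^\pm)\to0$ as $t\to\tau_k^\pm$.*

*Proof.* We treat the side $-$; the other is symmetric. Let $\pi_t$ be the image under $u^*$ of the normalized Lebesgue measure on $[t,\tau_k]$. These are probability measures on the compact set $\mathrm U$. Since

$$\int_t^{\tau_k}\alpha_k^-(x^*,u^*)\,ds=-F_k(x^*(t))\ge0,$$

every weak cluster point $\pi$ as $t\to\tau_k^-$ satisfies $\int\alpha_k^-(\xi_k,\omega)\,d\pi\ge0$. Hence $a_k^-(\xi_k)\ge0$. If equality holds, then $\pi$ is carried by the zeros of $\alpha_k^-(\xi_k,\cdot)$. Every cluster point of $A_k^-(t)$ has the form $\int\nabla_x\alpha_k^-(\xi_k,\omega)\,d\pi$, and so belongs to $D_k^-$. □

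Let $\Pi_k:=\nabla F_k(\xi_k)^\perp$ and $D_k:=D_k^-\cup D_k^+$. Our second hypothesis is the Mangasarian–Fromovitz condition for the gate.

**(H2)** For each $k<N$ there is $d_k\in\Pi_k$ such that $\langle\zeta,d_k\rangle>0$ for all $\zeta\in D_k$.

We define the tangent cone to the gate by $\mathcal T_k:=\{\delta\in\Pi_k\mid\langle\zeta,\delta\rangle\ge0\text{ for all }\zeta\in D_k\}$, and denote its polar cone by $\mathcal N_k$. Under (H2),

$$\mathcal N_k=\{\sigma\nabla F_k(\xi_k)-\lambda^-\zeta^--\lambda^+\zeta^+\mid\sigma\in\mathbb R,\ \lambda^\pm\ge0,\ \zeta^\pm\in D_k^\pm\},\tag{3.1}$$

where the term of a free side is omitted. Indeed, the right-hand side is a convex cone whose polar is $\mathcal T_k$. It is closed because pairing with $d_k$ bounds $\lambda^\pm$.

*Remark 3.1.* (i) Hypothesis (H2) involves only the data at the crossing points. It is void when both sides are free, whether or not $u^*$ uses a transversal velocity.

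(ii) It is also automatic for mechanical systems, where $x=(q,v)$, $\dot q=v$ in both regions, and $F_k$ depends only on $q$. Take $d_k=(0,\nabla_qF_k)$.

### 3.2. Reduction into a family of classical optimal control problems

For $k<N$, let $\chi_k$ be a $\mathrm C^1$ parametrization of $\{F_k=0\}$ by a neighborhood of $0$ in $\Pi_k$, with $\chi_k(\delta)=\xi_k+\delta+o(|\delta|)$. Let $\omega_k^\pm$ maximize $\alpha_k^\pm(\xi_k,\cdot)$ over $\mathrm U$. For small $\theta_k=(\delta_k,\ell_k^-,\ell_k^+)\in\Pi_k\times\mathbb R^2$, define the $\mathrm C^1$ maps

$$\xi_k^-(\theta_k):=e^{-\ell_k^-f_k(\cdot,\omega_k^-)}\chi_k(\delta_k),\qquad\xi_k^+(\theta_k):=e^{\ell_k^+f_{k+1}(\cdot,\omega_k^+)}\chi_k(\delta_k),$$

where the exponentials denote flows. Thus $\chi_k(\delta_k)$ is the new crossing point, and $\ell_k^\pm$ are the durations of two inserted arcs.

For $0<\eta<1$, let $Q_k^\eta\subset\Pi_k\times\mathbb R^2$ be the closed convex cone of all $(\delta,\ell^-,\ell^+)$ such that

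$$\begin{cases}\ell^\pm\ge\eta|\delta|&\text{if the side }\pm\text{ is free},\\ \ell^\pm=0\ \text{ and }\ \langle\zeta,\delta\rangle\ge\eta|\delta|\text{ for all }\zeta\in D_k^\pm&\text{if the side }\pm\text{ is critical}.\end{cases}$$

For $0<\varepsilon<\frac14\min_k|I_k|$, let $M_\varepsilon$ be the set of times in $[0,T]$ at distance at least $\varepsilon$ from all crossing times. The following problem has states $(y_k,\rho_k)$ on $I_k$, a control $(v,w)$, and parameters $\theta=(\theta_k)$ in a small closed ball:

$$(\mathrm{CP}_{\eta,\varepsilon})\quad\begin{array}{ll}\text{minimize}&\phi(y_1(0),y_N(T)),\\ \text{subject to}&\dot y_k=vf_k(y_k,w),\quad\dot\rho_k=v\quad\text{a.e. on }I_k,\\ &(v,w)\in[\frac12,2]\times\mathrm U\ \text{ on }M_\varepsilon,\qquad(v,w)=(1,u^*)\ \text{ off }M_\varepsilon,\\ &G_k(y_k)\le0\ \text{ on }I_k\cap M_\varepsilon,\\ &y_k(\tau_k)=\xi_k^-(\theta_k),\quad y_{k+1}(\tau_k)=\xi_k^+(\theta_k),\quad\theta_k\in Q_k^\eta\quad(k<N),\\ &\rho_k(\tau_{k-1})=0,\qquad\sum_k\rho_k(\tau_k)+\sum_{k<N}(\ell_k^-+\ell_k^+)=T,\\ &(y_1(0),y_N(T))\in\mathrm C.\end{array}$$

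After mapping each $I_k$ affinely onto $[0,1]$ and regarding $\theta$ as a constant state, this is a problem of the form (P). Its *nominal process* is $y_k=x^*$, $\rho_k(t)=t-\tau_{k-1}$, $(v,w)=(1,u^*)$, $\theta=0$.

**Proposition 3.1.** *Let $(x^*,u^*)$ be a local solution to* (HP) *satisfying* (H1). *For every $\eta\in(0,1)$ there is $\varepsilon(\eta)>0$ such that the nominal process is a strong local solution to $(\mathrm{CP}_{\eta,\varepsilon})$ whenever $0<\varepsilon\le\varepsilon(\eta)$.*

*Proof.* See Appendix A. □

### 3.3. HMP and comments

Set $b_k(x,\omega):=\langle\nabla G_k(x),f_k(x,\omega)\rangle$, and let $I_k'$ be $I_k$ with the crossing times removed.

**Theorem 3.1 (HMP).** *Let $(x^*,u^*)$ be a local solution to* (HP) *satisfying* (H1) *and* (H2). *Then there exist $p^0\ge0$, $c\in\mathbb R$ and, for each $k$, a function $\psi_k\in\mathrm{AC}(I_k,\mathbb R^n)$ and an integrable nondecreasing function $m_k:I_k'\to\mathbb R$, constant on every interval where $x^*\in E_k$, such that the costate*

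$$p:=\psi_k+m_k\nabla G_k(x^*)\quad\text{on }I_k'$$

*satisfies:*

*(i) the nontriviality condition: $p^0>0$, or $p\ne0$ on a set of positive measure;*

*(ii) the adjoint equation $-\dot\psi_k=\nabla_xf_k(x^*,u^*)^\top\psi_k+m_k\nabla_xb_k(x^*,u^*)$ a.e. on $I_k$;*

*(iii) the endpoint transversality condition*

$$(p(0),-p(T))\in p^0\nabla\phi(x^*(0),x^*(T))+\mathrm N_{\mathrm C}[(x^*(0),x^*(T))];$$

*(iv) the discontinuity condition $\psi_{k+1}(\tau_k)-\psi_k(\tau_k)\in\mathcal N_k$ for all $k<N$;*

*(v) the Hamiltonian maximization and constancy condition*

$$\langle p,f_k(x^*,u^*)\rangle=\max_{\omega\in\mathrm U}\langle p,f_k(x^*,\omega)\rangle=c\quad\text{a.e. on }I_k,\text{ for all }k.$$

*Moreover $p$ is bounded near each free side of a crossing.*

*Proof.* See Appendix B. □

By the product rule, Item (ii) is equivalent to the equation of measures

$$dp=-\nabla_xf_k(x^*,u^*)^\top p\,dt+\nabla G_k(x^*)\,dm_k\quad\text{on }(\tau_{k-1},\tau_k).\tag{3.2}$$

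For a strict solution each $m_k$ is constant, and we obtain the following statement for the problem studied in [6].

**Corollary 3.1.** *If moreover $(x^*,u^*)$ is strict, then $p$ is piecewise absolutely continuous, $-\dot p=\nabla_xf_k(x^*,u^*)^\top p$ a.e. on $I_k$, and*

$$p^+(\tau_k)-p^-(\tau_k)=\sigma_k\nabla F_k(\xi_k)-\lambda_k^-\zeta_k^--\lambda_k^+\zeta_k^+,$$

*with $\sigma_k\in\mathbb R$, $\lambda_k^\pm\ge0$ and $\zeta_k^\pm\in D_k^\pm$, the term of a free side being absent. In particular* (1.1) *holds at every crossing with two free sides, even a tangential one.*

The next result shows that the cone $\mathcal N_k$ is not too large.

**Proposition 3.2 (First-order converse).** *Let $(x^*,u^*)$ be an admissible pair satisfying* (H1), (H2) *and the conclusions of Theorem 3.1 with $p^0=1$. Assume that $\mathrm C$ is convex and that each $D_k^\pm$ has at most one element. Let $(x^i,u^i)$ be admissible pairs with the same sequence of regions and with partitions $(\tau_k^i)$. Let $(y^i,w^i)$ be their compositions with the piecewise affine maps sending $\tau_k$ to $\tau_k^i$. If $w^i\to u^*$ in $\mathrm L^1$ and*

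$$r_i:=\|y^i-x^*\|_{\mathrm C}+\max_k|\tau_k^i-\tau_k|\to0,$$

*then $\phi(x^i(0),x^i(T))\ge\phi(x^*(0),x^*(T))-o(r_i)$.*

Hypothesis (H2) is generic in the following sense.

**Proposition 3.3.** *Suppose that there are two regions $\{F<0\}$ and $\{F>0\}$, that $F$, $h_1$ and $h_2$ are $\mathrm C^\infty$, and that $\mathrm U$ is a countable union of $\mathrm C^\infty$ submanifolds (for instance a ball, a polytope or a finite set). Let $\nu$ be a $\mathrm C^\infty$ vector field with $\langle\nabla F,\nu\rangle=1$ on $\{F=0\}$. Then, for almost every $\beta\in\mathbb R$, every admissible pair for the dynamics $h_j+\beta\nu$ satisfies* (H1) *and* (H2). *The exceptional set does not depend on $\phi$, $\mathrm C$ or $T$.*

Both propositions are proved in Appendix C.

*Remark 3.2.* (i) The transverse conditions of [6] imply that all sides are free. Hence Corollary 3.1 contains [6, Theorem 3.1] when $\mathrm U$ is compact and the interfaces are $\mathrm C^2$. These two assumptions are not needed in [6].

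(ii) At a smooth edge of the gate, the conserved quantities are the Hamiltonian and the component of the costate along the edge. This has the form of Keller's law of edge diffraction [14], although the interface itself is smooth.

(iii) Gradients of time derivatives of a constraint also occur in the jump conditions of [8] for state constraints, where they result from a particular choice of multipliers. Proposition 3.4 shows that here no choice of multipliers removes them.

(iv) We do not treat infinitely many crossings, sliding with a mixture of two dynamics, junctions of three or more regions, or endpoints on an interface.

### 3.4. Three counterexamples

In this section the last state coordinate is $z$, and the regions are $X_1:=\{z<0\}$ and $X_2:=\{z>0\}$.

#### 3.4.1. A stable failure of the usual HMP

A decelerating body with velocity $y$ and position $z$ must reach a conveyor at $z=0$. The cost penalizes the arrival time and the impact speed. Precisely, take $x=(y,z)$, $\mathrm U=[-1,1]$, $T=3$ and

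$$h_1(x,\omega)=(A(x)+\omega B(x),\,y),\qquad h_2(x,\omega)=g_0(x)+\omega g_1(x),$$

with cost $\varphi(x(T))$ and constraints $x(0)=x_0$, $z(T)\ge\frac12$. The reference data are

$$A=-2,\quad B=1,\quad g_0=(0,1),\quad g_1=0,\quad\varphi=y-z,\quad x_0=(2,-1).$$

A *usual multiplier* is a nontrivial pair $(p,p^0)$ that satisfies the conclusions of Theorem 3.1 and Corollary 3.1 with the jump law (1.1).

**Proposition 3.4.** *If $(A,B,g_0,g_1,\varphi)$ differs from the reference data by a function of small enough $\mathrm C^1(\mathbb R^2)$-norm, and $x_0$ is close enough to $(2,-1)$, then:*

*(i) all admissible pairs are strict, with one crossing, and a global solution exists;*

*(ii) no admissible pair has a usual multiplier;*

*(iii) every global solution crosses with $y(\tau_1)=0$, and Corollary 3.1 holds with $\lambda_1^->0$.*

*Proof.* (i) The second dynamics has $\dot z>0$, so there is exactly one crossing time $\tau$. Before it, $\dot y<0$, and $y(\tau)\ge0$ by Lemma 3.1. Thus $\dot z>0$ and $z<0$ on $[0,\tau)$.

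For data close to the reference ones, $\tau\in[\frac13,\frac94]$ and $z(T)>\frac12$, so the terminal constraint is inactive. The control $u\equiv1$ is admissible. Since the dynamics are affine in $\omega$, the admissible set is compact for uniform convergence of $x$, weak-* convergence of $u$ and convergence of $\tau$. This gives existence.

(ii) First take the reference data, and suppose that a usual multiplier exists. After the crossing, $p=p^0(-1,1)$, so $c=p^0$. Before it, $p_z$ is a constant $P$, and (1.1) gives $p_y(t)=-p^0+P(\tau-t)$. Constancy of the Hamiltonian at $\tau$ reads

$$Py(\tau)+3p^0=p^0.$$

If $p^0>0$, then $P<0$, so $p_y<0$ and $u\equiv-1$ before the crossing. But this control gives $z\le-\frac13$. If $p^0=0$, then $P\ne0$, $y(\tau)=0$, and $u\equiv1$ or $u\equiv-1$ before the crossing. The second control is already excluded, and the first gives $y(\tau)=\sqrt2$. Both cases are impossible.

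Now suppose that (ii) fails along a sequence of data tending to the reference ones. Normalize the multipliers by $p^0+|p^-(\tau)|=1$. Along a subsequence the pairs converge, as in (i), to an admissible pair of the reference problem, and the costates converge on both arcs. The transversality condition, the continuity of $p_y$ and the equality of the two maximized Hamiltonians at $\tau$ pass to the limit. So does the maximization condition $p_yBu=|p_yB|$, which is linear in $u$. We obtain a usual multiplier for the reference data, a contradiction.

(iii) Here $a_1^-(x)=y$ and the side $+$ is free, so (H2) holds with $d_1=(1,0)$. By Corollary 3.1 and (ii), the side $-$ is critical and $\lambda_1^->0$. □

#### 3.4.2. The costate may be unbounded

Take $x=(y,z)$, $T=4$, the closed unit disk for $\mathrm U$, and

$$h_1(x,\omega)=(2+\omega_1,\ \omega_2-y),\qquad h_2(x,\omega)=(0,1).$$

We minimize $-y(T)-z(T)$ subject to $y(0)=-2$, $z(0)\le0$ and $z(T)\ge\frac12$. An admissible pair has one crossing time $\tau$. The gate is $\{y\le1,\ z=0\}$, so $y(\tau)\le1$ and $\tau\le3$. The cost equals $\tau-y(\tau)-4$.

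For $y<1$, set $\bar y:=\max(y,0)$, $\varrho:=\sqrt{1-\bar y^2}$ and

$$P(y):=\frac1{2+\varrho}\Big(1,\frac{\bar y}{\varrho}\Big).$$

Then $\max_\omega\langle P(y),h_1(x,\omega)\rangle=1$, with maximizer $\omega=(\varrho,\bar y)$. Therefore

$$\tau\ge\int_{-2}^{y(\tau)}P_1\,dy+\int_0^\tau P_2(y)\,\dot z\,dt.$$

The function $t\mapsto P_2(y(t))$ is nonnegative, nondecreasing and integrable, and $\int_t^\tau\dot z=-z(t)\ge0$. Integrating over its superlevel sets shows that the last integral is nonnegative. Since $P_1\le\frac12$, the cost is at least $\int_{-2}^1P_1\,dy-5$.

Equality holds for the feedback $(\varrho,\bar y)$ started at $(-2,-\frac23)$. This global solution follows $z=-y^2/6$ until $y=0$, runs along the interface until $y=1$, and then crosses. Hypothesis (H2) holds with $d_1=(-1,0)$.

For any multiplier of Theorem 3.1, we have $p=p^0(1,1)$ after the crossing, so $c=p^0$. Item (v) then forces $p=p^0P(y^*)$ a.e. before the crossing. Hence $p^0>0$ and $p_z$ is unbounded. The tangential component $p_y$ jumps from $p^0/2$ to $p^0$.

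#### 3.4.3. Hypothesis (H2) cannot be dropped

Take $x=(s,y,z)$, no control, $T=2$, $h_1=(1,0,s^4-y^2)$ and $h_2=(0,0,1)$. We minimize $y(T)+s(T)^2$ subject to $s(0)=-1$, $z(0)\le0$ and $z(T)\ge\frac12$.

The gate is $\{|y|\le s^2,\ z=0\}$, so the cost is nonnegative. The trajectory with $y=0$ and $z=s^5/5$ before the crossing is therefore optimal. Here $D_1^-=\{0\}$, so $\mathcal N_1$ is the normal line to the interface.

On the first arc, the transversality condition and the adjoint equation give $p_y=p_z=0$ and $p_s$ constant. On the second, $p=-p^0(0,1,0)$. A normal jump then forces $p^0=0$ and $p\equiv0$.

## Appendix A. Proof of Proposition 3.1

Fix $\eta\in(0,1)$. Below, $K$ denotes constants independent of $\eta$, $\varepsilon$ and $\theta$.

**Step 1: comparison near the crossing times.** We claim that, if $\varepsilon$ and $|\theta|$ are small enough, every admissible process of $(\mathrm{CP}_{\eta,\varepsilon})$ satisfies

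$$G_k(y_k(t))\le G_k(x^*(t))\quad\text{for all }t\in I_k\setminus M_\varepsilon\text{ and all }k.\tag{A.1}$$

Consider the side $-$ of the $k$th crossing, and set $e:=y_k(\tau_k)-\xi_k$. On $(\tau_k-\varepsilon,\tau_k]$, the functions $y_k$ and $x^*$ solve the same differential equation. Gronwall's lemma gives

$$|y_k(t)-x^*(t)-e|\le K(\tau_k-t)|e|.$$

The derivative of $F_k(y_k)-F_k(x^*)$ is $\alpha_k^-(y_k,u^*)-\alpha_k^-(x^*,u^*)$, and $\nabla_x\alpha_k^-$ is uniformly continuous on compact sets. Hence

$$F_k(y_k(t))-F_k(x^*(t))=F_k(y_k(\tau_k))-(\tau_k-t)\big(\langle A_k^-(t),e\rangle+o(1)|e|\big),\tag{A.2}$$

where $o(1)\to0$ as $(\varepsilon,\theta)\to0$, uniformly in $t\in(\tau_k-\varepsilon,\tau_k)$.

*Critical side.* Here $\ell_k^-=0$, so $F_k(y_k(\tau_k))=0$ and $e=\delta_k+o(|\delta_k|)$. By Lemma 3.1 and the definition of $Q_k^\eta$, the right-hand side of (A.2) is at most

$$-(\tau_k-t)(\eta-o(1))|\delta_k|\le0.$$

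*Free side.* Along the inserted arc from $\xi_k^-(\theta_k)$ to $\chi_k(\delta_k)$, the function $F_k$ increases at a rate at least $\frac12a_k^-(\xi_k)>0$. So $F_k(y_k(\tau_k))\le-\frac12a_k^-(\xi_k)\ell_k^-$. Also $|e|\le K(|\delta_k|+\ell_k^-)\le2K\ell_k^-/\eta$. The right-hand side of (A.2) is thus at most

$$\big(-\tfrac12a_k^-(\xi_k)+K\varepsilon/\eta\big)\ell_k^-,$$

which is nonpositive for small $\varepsilon$.

On the side $+$, with $e:=y_{k+1}(\tau_k)-\xi_k$, the same computation gives

$$F_k(y_{k+1}(t))-F_k(x^*(t))=F_k(y_{k+1}(\tau_k))+(t-\tau_k)\big(\langle A_k^+(t),e\rangle+o(1)|e|\big).$$

The same two arguments show that this is nonnegative. Since $G_{k+1}=-F_k$ near $\xi_k$, (A.1) follows.

**Step 2: construction of a competitor.** Fix such an $\varepsilon$, and take an admissible process whose state $(y,\rho,\theta)$ is uniformly close to the nominal one. Each $\rho_k$ is bi-Lipschitz, and $y_k\circ\rho_k^{-1}$ is a trajectory of $f_k$ with the control $w\circ\rho_k^{-1}$.

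Concatenate these trajectories. Between the $k$th and the next, insert an arc of $f_k(\cdot,\omega_k^-)$ of duration $\ell_k^-$, followed by an arc of $f_{k+1}(\cdot,\omega_k^+)$ of duration $\ell_k^+$. The constraints of $(\mathrm{CP}_{\eta,\varepsilon})$ show that the result $x$ is continuous, is defined on $[0,T]$, and has the endpoints $(y_1(0),y_N(T))\in\mathrm C$. It is uniformly close to $x^*$, so $x(0)\in E_1$ and $x(T)\in E_N$.

Along the part of $x$ that follows $f_k$, we have $G_k\le0$. On $I_k\cap M_\varepsilon$ this is a constraint of the problem. On the rest of $I_k$ it follows from (A.1). On the inserted arcs it follows from the strict monotonicity of $G_k$, which vanishes at the crossing point. By (H1), $x$ is admissible for (HP), with the same sequence of regions as $x^*$.

If $x^*$ is strict, these inequalities are strict except at the new crossing times. On $I_k\cap M_\varepsilon$ this follows from compactness and uniform closeness, and elsewhere from the same two arguments. Thus $x$ is strict too.

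In both cases Definition 3.2 gives $\phi(y_1(0),y_N(T))\ge\phi(x^*(0),x^*(T))$. □

## Appendix B. Proof of Theorem 3.1

Choose $\eta_i\to0$ and $\varepsilon_i\to0$ with $\varepsilon_i\le\varepsilon(\eta_i)$. We omit the index $i$ until Section B.4. Constants $K$ do not depend on $i$.

### B.1. Application of Theorem 2.1

By Proposition 3.1, Theorem 2.1 applies to $(\mathrm{CP}_{\eta,\varepsilon})$. In the original time variable it gives $p^0\ge0$, costates $p_k$ for the states $y_k$, and measures $\mu_k$ such that

$$dp_k=-\nabla_xf_k(x^*,u^*)^\top p_k\,dt+\nabla G_k(x^*)\,d\mu_k.$$

The measure $\mu_k$ is carried by $\{t\in I_k\cap M_\varepsilon\mid G_k(x^*(t))=0\}$, a compact subset of the interior of $I_k$. The costates of $\rho_k$ and $\theta$ are constant. That of $\theta$ vanishes, because we impose the constraints on the initial value of $\theta$ and leave its final value free.

The endpoint set is a $\mathrm C^1$ graph over the product of $\mathrm C$, of the cones $Q_k^\eta$ near $0$, and of a space of free variables that includes $\rho_k(\tau_k)$ for $k<N$. By (2.1), the costates of the $\rho_k$ have a common value $-c$, and $(p_1(0),-p_N(T))$ satisfies Item (iii). By (2.1) again, for all $(\delta,\ell^-,\ell^+)\in Q_k^\eta$,

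$$\begin{aligned}\langle p_{k+1}(\tau_k)-p_k(\tau_k),\delta\rangle&+\ell^-\big(\langle p_k(\tau_k),f_k(\xi_k,\omega_k^-)\rangle-c\big)\\&+\ell^+\big(\langle p_{k+1}(\tau_k),f_{k+1}(\xi_k,\omega_k^+)\rangle-c\big)\le0.\end{aligned}\tag{B.1}$$

For a.e. $t\in I_k\cap M_\varepsilon$, the pair $(1,u^*(t))$ maximizes $v(\langle p_k,f_k(x^*,\omega)\rangle-c)$ over $[\frac12,2]\times\mathrm U$. Therefore

$$\langle p_k,f_k(x^*,u^*)\rangle=\max_{\omega\in\mathrm U}\langle p_k,f_k(x^*,\omega)\rangle=c\quad\text{a.e. on }I_k\cap M_\varepsilon.\tag{B.2}$$

### B.2. Normalization and uniform bounds

Let $t_k$ be the midpoint of $I_k$, and set

$$m_k(t):=\mu_k([\tau_{k-1},t))-\mu_k([\tau_{k-1},t_k)),\qquad\psi_k:=p_k-m_k\nabla G_k(x^*).$$

Then $m_k$ is nondecreasing with $m_k(t_k)=0$, and $\psi_k$ is absolutely continuous and satisfies Item (ii). We rescale the multipliers so that

$$p^0+\sum_k\big(|\psi_k(t_k)|+\|m_k\|_{\mathrm L^1}\big)=1.\tag{B.3}$$

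This is possible: if the left-hand side vanished, so would $p^0$, all $\mu_k$, all $p_k$ and, by (B.2), $c$, contrary to Theorem 2.1.

Gronwall's lemma gives $\|\psi_k\|_{\mathrm C}\le K$. By monotonicity, $|m_k(t)|\le1/\operatorname{dist}(t,\partial I_k)$. Moreover $m_1$ and $m_N$ are constant on fixed neighborhoods of $0$ and $T$ respectively. Hence $m_k$ is bounded on each compact subset of $I_k'$, uniformly in $i$. Then (B.2) gives $|c|\le K$.

Suppose that the side $-$ of the $k$th crossing is free. Taking $(\delta,\ell^-,\ell^+)=(0,1,0)$ in (B.1), we get

$$0\le m_k(\tau_k)\,a_k^-(\xi_k)\le c-\langle\psi_k(\tau_k),f_k(\xi_k,\omega_k^-)\rangle\le K.$$

If the side $+$ is free, the choice $(0,0,1)$ gives in the same way $|m_{k+1}(\tau_k)|\,a_k^+(\xi_k)\le K$, since $m_{k+1}(\tau_k)\le0$ and $\nabla G_{k+1}(\xi_k)=-\nabla F_k(\xi_k)$. Thus *on the half-arc adjacent to a free side, the function $m$ and the costate are bounded uniformly in $i$.*

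### B.3. The estimate across a crossing

Fix $k<N$, a vector $\delta\in\Pi_k$ and $\kappa>0$ such that $\langle\zeta,\delta\rangle\ge2\kappa$ for all $\zeta\in D_k$. Constants may now depend on $\delta$ and $\kappa$. We claim that there is $r_0>0$ such that, for all $r\in(0,r_0]$ and all large $i$,

$$\langle\psi_{k+1}(\tau_k+r)-\psi_k(\tau_k-r),\delta\rangle+\kappa\int_{\tau_k-r}^{\tau_k}|m_k|\,dt+\kappa\int_{\tau_k}^{\tau_k+r}|m_{k+1}|\,dt\le K(r+\eta).\tag{B.4}$$

Take $\ell^\pm=\eta|\delta|$ on free sides and $\ell^\pm=0$ on critical sides. For large $i$ we have $(\delta,\ell^-,\ell^+)\in Q_k^\eta$. Since $\delta\perp\nabla F_k(\xi_k)$, inequality (B.1) and the bounds on free sides give

$$\langle\psi_{k+1}(\tau_k)-\psi_k(\tau_k),\delta\rangle\le K\eta.\tag{B.5}$$

Next, $b_k=\alpha_k^-$ and $m_k\ge0$ on $[t_k,\tau_k]$. The adjoint equation yields

$$\langle\psi_k(\tau_k)-\psi_k(\tau_k-r),\delta\rangle\le Kr-\int_{\tau_k-r}^{\tau_k}|m_k|\,\langle\nabla_x\alpha_k^-(x^*,u^*),\delta\rangle\,dt.$$

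Suppose that the side $-$ is critical. By Lemma 3.1, we can choose $r_0$ so that

$$\int_t^{\tau_k}\langle\nabla_x\alpha_k^-(x^*,u^*),\delta\rangle\,ds\ge\kappa(\tau_k-t)\quad\text{for all }t\in[\tau_k-r_0,\tau_k].$$

The nonempty superlevel sets of $|m_k|$ in $[\tau_k-r,\tau_k]$ are intervals ending at $\tau_k$. Integrating the last inequality over the levels, we obtain

$$\langle\psi_k(\tau_k)-\psi_k(\tau_k-r),\delta\rangle\le Kr-\kappa\int_{\tau_k-r}^{\tau_k}|m_k|\,dt.\tag{B.6}$$

If the side is free, then $m_k$ is uniformly bounded there, and (B.6) holds with a larger $K$.

On the side $+$ we have $m_{k+1}\le0$ and $b_{k+1}=-\alpha_k^+$ near $\xi_k$, so $m_{k+1}\nabla_xb_{k+1}=|m_{k+1}|\nabla_x\alpha_k^+$. The superlevel sets of $|m_{k+1}|$ are intervals starting at $\tau_k$. The same argument gives

$$\langle\psi_{k+1}(\tau_k+r)-\psi_{k+1}(\tau_k),\delta\rangle\le Kr-\kappa\int_{\tau_k}^{\tau_k+r}|m_{k+1}|\,dt.\tag{B.7}$$

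Adding (B.5), (B.6) and (B.7) proves (B.4).

### B.4. Passage to the limit

We restore the index $i$. By Helly's theorem, we may pass to a subsequence along which $p^{0,i}\to p^0$, $c^i\to c$, the vectors $\psi_k^i(t_k)$ converge, and $m_k^i\to m_k$ pointwise on $I_k'$. The function $m_k$ is nondecreasing, vanishes at $t_k$, and is constant on every interval where $x^*\in E_k$. It is integrable by Fatou's lemma, and bounded near free sides.

Let $\psi_k\in\mathrm{AC}(I_k,\mathbb R^n)$ solve the equation of Item (ii) with $\psi_k(t_k)=\lim_i\psi_k^i(t_k)$. By dominated convergence and Gronwall's lemma, $\psi_k^i\to\psi_k$ uniformly on compact subsets of $I_k'$. Hence $p_k^i\to p$ pointwise on $I_k'$. Item (iii) follows because the normal cone is closed. Item (v) follows from (B.2) because $\varepsilon_i\to0$.

### B.5. Discontinuity condition

In (B.4), drop the two integrals, let $i\to\infty$, and then let $r\to0$. This gives

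$$\langle\psi_{k+1}(\tau_k)-\psi_k(\tau_k),\delta\rangle\le0$$

for every $\delta$ as in Section B.3. By (H2), this applies to $\delta+sd_k$ for any $\delta\in\mathcal T_k$ and $s>0$. Letting $s\to0$ proves Item (iv).

### B.6. Nontriviality condition

Suppose that $p^0=0$ and $p=0$ a.e. By (3.2), $\nabla G_k(x^*)\,dm_k=0$. The measure $dm_k$ is carried by $\{G_k(x^*)=0\}$, where $\nabla G_k(x^*)\ne0$. So $m_k$ is constant. It follows that $m_k\equiv0$ and $\psi_k\equiv0$ for all $k$.

Now (B.4) with $\delta=d_k$ gives, for every small $r$,

$$\limsup_{i\to\infty}\Big(\int_{\tau_k-r}^{\tau_k}|m_k^i|\,dt+\int_{\tau_k}^{\tau_k+r}|m_{k+1}^i|\,dt\Big)\le\frac{Kr}\kappa.$$

Away from the crossing times, $m_k^i\to0$ boundedly. Hence $\|m_k^i\|_{\mathrm L^1}\to0$ for all $k$, and the left-hand side of (B.3) tends to $0$. This contradiction proves Item (i) and completes the proof. □

## Appendix C. Proofs of Propositions 3.2 and 3.3

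### C.1. Proof of Proposition 3.2

Omit the index $i$ and set $e:=y-x^*$. On $I_k$ we have $\dot y=(1+\kappa_k)f_k(y,w)$, with constants $\kappa_k=O(r)$ such that $\sum_k\kappa_k|I_k|=0$. Define

$$\mathcal H_k(t,x,\omega):=\langle\psi_k(t),f_k(x,\omega)\rangle+m_k(t)b_k(x,\omega),\qquad\Gamma_k:=G_k(y)-G_k(x^*).$$

By Items (ii) and (v),

$$\frac d{dt}\langle\psi_k,e\rangle+m_k\dot\Gamma_k=(1+\kappa_k)\mathcal H_k(t,y,w)-c-\langle\nabla_x\mathcal H_k(t,x^*,u^*),e\rangle .$$

We have $\mathcal H_k(t,x^*,w)\le c$. By the mean value theorem, the right-hand side is therefore at most $\kappa_kc+r(1+|m_k|)R$, where $R$ is uniformly bounded and tends to $0$ in measure. Its integral over $I_k$ is at most $\kappa_kc|I_k|+o(r)$.

Now integrate $m_k\dot\Gamma_k$ by parts. The boundary terms at crossing times vanish. Indeed, $\Gamma_k$ is Lipschitz and vanishes at such a time $\tau$, while $|t-\tau|\,|m_k(t)|\to0$ because $m_k$ is monotone and integrable. Also $-\int\Gamma_k\,dm_k\ge0$, since $\Gamma_k=G_k(y)\le0$ on the set that carries $dm_k$. At $0$ and $T$ we have $\langle\psi_k,e\rangle+m_k\Gamma_k=\langle p,e\rangle+o(r)$. Summing over $k$ gives

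$$\langle p(T),e(T)\rangle-\langle p(0),e(0)\rangle\le\sum_{k<N}\langle\psi_{k+1}(\tau_k)-\psi_k(\tau_k),e(\tau_k)\rangle+o(r).$$

Lemma 3.1, applied to the competitor, shows that $F_k(y(\tau_k))=0$ and $a_k^\pm(y(\tau_k))\ge0$. On a critical side, $D_k^\pm=\{\zeta_k^\pm\}$, so the maximum function $a_k^\pm$ is differentiable at $\xi_k$ with gradient $\zeta_k^\pm$. Hence

$$\langle\nabla F_k(\xi_k),e(\tau_k)\rangle=o(r),\qquad\langle\zeta_k^\pm,e(\tau_k)\rangle\ge-o(r).$$

By (3.1), the sum above is at most $o(r)$. Finally, Item (iii) and the convexity of $\mathrm C$ give

$$\langle\nabla\phi(x^*(0),x^*(T)),(e(0),e(T))\rangle\ge\langle p(0),e(0)\rangle-\langle p(T),e(T)\rangle\ge-o(r).\qquad\square$$

### C.2. Proof of Proposition 3.3

Hypothesis (H1) holds with $G_k=\pm F$. For (H2) we use a device from Sard theorems for maximum functions (see [4]). Consider crossings from $\{F<0\}$ to $\{F>0\}$; the other direction is symmetric. Let $\Gamma:=\{F=0\}$, and let $\alpha^\pm$ be the normal velocities for $\beta=0$. On $\Gamma$, the perturbed normal velocities are $\alpha^\pm+\beta$.

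Suppose that (H2) fails at $\xi\in\Gamma$ for some $\beta$. By separation, $0$ lies in the convex hull of the projection of $D^-\cup D^+$ onto the tangent space of $\Gamma$. Thus there are signs $s_1,\dots,s_q$, controls $\omega_1,\dots,\omega_q$ and positive weights $\lambda_1,\dots,\lambda_q$ with sum $1$ such that:

- each $\omega_l$ maximizes $\alpha^{s_l}(\xi,\cdot)$ over $\mathrm U$, with maximum $-\beta$;
- the tangential gradient of $\sum_l\lambda_l\alpha^{s_l}(\cdot,\omega_l)$ vanishes at $\xi$.

Let $\mathrm U_l$ be one of the given submanifolds that contains $\omega_l$, and let $\Lambda_q$ be the relatively open simplex. Consider the smooth function

$$\Gamma\times\mathrm U_1\times\dots\times\mathrm U_q\times\Lambda_q\to\mathbb R,\qquad(x,\omega',\lambda')\mapsto\sum_l\lambda_l'\,\alpha^{s_l}(x,\omega_l').$$

At $(\xi,\omega,\lambda)$, its derivative in $x$ vanishes by the second property. Its derivatives in $\omega'$ and $\lambda'$ vanish by the first. So $-\beta$ is a critical value. There are countably many such functions, and Sard's theorem shows that these values of $\beta$ form a null set. □
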